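# Condition-based maintenance when unscheduled opportunities are created by neighbouring failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kálosi, Kapodistria and Resing derived the optimal replacement policy for a three-state component with periodic scheduled opportunities and Poisson unscheduled opportunities, the latter representing failures of other components. Their control limit does not involve the Poisson rate. We therefore ask whether the policy stays optimal when the other components follow it too. We place identical components on a graph, let each failure create an opportunity for its neighbours, and take costs for which the policy makes use of such opportunities. The policy is exactly optimal on complete graphs, paths and cycles, but not on large stars with long scheduled intervals. Our main result concerns $d$-regular graphs, with fixed rates, costs and schedule, as $d\to\infty$. The Poisson model predicts that the policy misses a fraction of order $1/\sqrt d$ of the saving that unlimited opportunities would bring. We show that the worst-case fraction is $(1+o(1))/\ln d$, attained asymptotically by the complete bipartite graph, and that the complete graph is the best case. A policy that lets some components run to failure achieves the order $1/\sqrt d$ on every $d$-regular graph, and no policy improves on this order.

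## 1 Introduction

In models of opportunistic maintenance it is common to single out one component and to represent the failures of all others by an external stream of opportunities, see, e.g., Radner and Jorgenson (1963) and Zhu et al. (2017). Kálosi et al. (2016) combine such a Poisson stream with periodic scheduled opportunities. They show that a degraded component should be replaced at an unscheduled opportunity precisely when the next scheduled one is at least $t^*$ time units away. Drent et al. (2019) extend this to imperfect maintenance, with networks of assets such as wind parks in mind, and recall that the Poisson assumption is usually justified by the Palm–Khintchine theorem. However, components that use each other's failures are not independent. A preventive replacement removes a possible failure, and with it an opportunity for the neighbours. Since $t^*$ does not depend on the opportunity rate, one might hope that this feedback is harmless. We investigate whether it is, for identical components on a graph.

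Multi-component models with joint replacements have a long history, see, e.g., van der Duyn Schouten and Vanneste (1993) and the review of Nicolai and Dekker (2008). We are not aware of earlier results on the optimality or worst-case performance of the above policy when the components generate their own opportunities. Our extremal graphs are familiar from the study of independent sets in regular graphs, see Kahn (2001) and Davies et al. (2017) for $K_{d,d}$ and Cutler and Radcliffe (2014) for $K_{d+1}$. The extremal question is modelled on that literature, although none of its results is used.

Section 2 introduces the network model. In Section 3, we reduce the cost to a count of failures and give conditions under which the single-component policy is optimal. Section 4 contains the main result, on the best and worst regular networks for this policy, and a comparison with the optimal cost. Section 5 evaluates the bounds in an example, and Section 6 concludes.

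## 2 Model formulation

We consider $N$ identical, fully observed components, located at the vertices of a finite connected graph $G$, called the *network*. We write $i\sim j$ if $i$ and $j$ are neighbours. A component moves from state 2 (perfect) to state 1 (satisfactory) at rate $\mu_2$, and in state 1 it fails at rate $\mu_1$. We put $\mu=\mu_1+\mu_2$. A failed component is replaced at cost $c_c$. All replacements are instantaneous and lead to state 2.

At the scheduled opportunities (SO) $\tau,2\tau,\dots$, any components may be replaced, at cost $c_p^{\rm so}$ each. A failure of $i$ is an unscheduled opportunity (USO) at which any neighbours of $i$ may be replaced, at cost $c_p^{\rm uso}$ each. Throughout, we assume that
$$0<c_p^{\rm so}\le c_p^{\rm uso}<\kappa:=\frac{\mu_1c_c}{\mu},\qquad t^*:=\frac1\mu\ln\frac{\kappa-c_p^{\rm so}}{\kappa-c_p^{\rm uso}}<\tau .$$
This is the regime in which the policy of Kálosi et al. (2016, Theorems 1 and 2) uses USOs.

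A *cycle* is the period between two SOs, and $s$ denotes the time elapsed in the current cycle. We put $h=\tau-t^*$ and call $[0,h]$ the *window*. The *control-limit policy* $a_{\rm cl}$ applies the single-component policy everywhere: a component in state 1 is replaced at every SO and at each of its USOs in the window. A general policy may be randomised and may depend on the history of the whole network. We denote by $g(a)$ its long-run average expected cost per component, defined as a limit superior.

The state of the network is $X(s)\in\{0,1\}^N$, where $X_i=1$ means that $i$ is in state 1. We write $|x|=\sum_ix_i$, $e_i$ for the $i$th unit vector, and $k_i=\sum_{j\sim i}X_j$. Each component has two independent Poisson clocks. Its *defect clock*, of rate $\mu_2$, sets $X_i=1$. Its *failure clock*, of rate $\mu_1$, causes a failure if $X_i=1$. Policies may observe the clocks, since rings without effect only provide extra randomisation.

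If a component is compared with a copy that has the same clocks and initial state but is never replaced preventively, then $X_i$ never exceeds the indicator of the copy. Started in state 2, the copy is in state 1 at time $s$ with probability
$$p(s)=\frac{\mu_2}{\mu}\left(1-e^{-\mu s}\right),$$
and its expected number of failures in the window is
$$f_0=\mu_1\int_0^hp(s)\,ds .$$

## 3 Structure of the optimal policy

In this section we first remove the cost parameters from the problem. We then solve the remaining problem for two families of networks.

### 3.1 Reduction to counting failures

Let $W_t(x)$ be the minimal expected number of failures during $t$ time units without SOs, starting from $x$. It is the unique solution, with $W_0=0$, of the Bellman equation
$$\partial_tW_t(x)=\mu_2\sum_{i:\,x_i=0}\big(W_t(x+e_i)-W_t(x)\big)+\mu_1\sum_{i:\,x_i=1}\Big(1+\min_{z\in\mathcal A_i(x)}W_t(z)-W_t(x)\Big).\tag{1}$$
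Here $\mathcal A_i(x)$ consists of the states obtained by replacing $i$ and any set of its neighbours. By Dynkin's formula, a policy attains $W_t(x)$ if and only if it almost surely selects a minimiser at every failure.

We define the *excess* $f(a)$ of a policy by
$$g(a)=g_\infty+\frac w\tau f(a),\tag{2}$$
where
$$w=c_c-\frac{\mu}{\mu_1}c_p^{\rm uso}>0,\qquad g_\infty=\frac{\mu_2}{\tau}\left(c_p^{\rm uso}h+\kappa t^*-\frac{c_p^{\rm uso}-c_p^{\rm so}}{\mu}\right).$$
A policy is *standard* if it replaces all components in state 1 at each SO, ignores all USOs outside the window, and starts afresh with the same rule in each cycle.

**Theorem 1.** *On every network, the excess of a standard policy is its expected number of failures per component in the window. Every policy satisfies $f(a)\ge\min_xW_h(x)/N$.*

*Proof.* Let $D(s)=c_p^{\rm uso}$ for $s\le h$, and $D(s)=\kappa-(\kappa-c_p^{\rm so})e^{-\mu(\tau-s)}$ for $h\le s\le\tau$. By the definition of $t^*$, this function is continuous. Moreover, $D\le c_p^{\rm uso}$, $D(\tau)=c_p^{\rm so}$, $\mu_2\int_0^\tau D\,ds=\tau g_\infty$, and
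$$D'-\mu D+\mu_1c_c=\mu_1w\,\mathbf 1_{\{s<h\}}\qquad(s\neq h).$$
Let $R$ be the list of epochs of unscheduled preventive replacements in a cycle, with multiplicities. Let $X(0)$ and $X(\tau)$ be the states just after the two SOs. The expected cost of the cycle is
$$\mathbb E\left[\mu_1c_c\int_0^\tau|X|\,ds+c_p^{\rm uso}|R|+c_p^{\rm so}\big(|X(\tau-)|-|X(\tau)|\big)\right].$$
Dynkin's formula for $D(s)|X(s)|$ gives
$$c_p^{\rm so}\mathbb E|X(\tau-)|=\mathbb E\left[c_p^{\rm uso}|X(0)|+\int_0^\tau\big(\mu_2ND+(D'-\mu D)|X|\big)ds-\sum_{s\in R}D(s)\right].$$
Hence the expected cost of the cycle equals
$$N\tau g_\infty+w\,\mathbb E\int_0^h\mu_1|X|\,ds+\mathbb E\sum_{s\in R}\big(c_p^{\rm uso}-D(s)\big)+c_p^{\rm uso}\mathbb E|X(0)|-c_p^{\rm so}\mathbb E|X(\tau)| .$$
The factor multiplying $w$ is the expected number of failures in the window. For a standard policy, the last three terms vanish after the first cycle. For any policy, the sum over $R$ is non-negative, and the last two terms add up to at least $-c_p^{\rm so}N$ over any number of consecutive cycles. Both claims follow. ∎

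In particular, the policy that uses only SOs has excess $f_0$. At the other extreme, $g_\infty$ is the limit of the optimal single-component cost as the opportunity rate tends to infinity, cf. Kálosi et al. (2016, Theorem 3). Thus $f(a)/f_0$ is the fraction of the potential saving from USOs that the policy $a$ misses.

### 3.2 Complete and sparse networks

On complete networks and on networks of small degree, the problem with $2^N$ states has the same solution as the problem with one component. The degree condition below is sharp up to an additive constant.

**Theorem 2.** *Let $\Delta$ be the maximum degree of $G$.*

*(i) If $G$ is complete, then $a_{\rm cl}$ is optimal.*

*(ii) If $\Delta\le2+\mu_2/\mu_1-\mu_2/(2\mu)$, then $a_{\rm cl}$ is optimal. This covers all paths and cycles.*

*(iii) If $G$ is a star with $\Delta\ge3+\mu_2/\mu_1$ leaves, then $a_{\rm cl}$ is not optimal once $\tau$ is sufficiently large.*

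For the proof we need bounds on the effect of a single defect. Put $q=\mu_1/\mu$ and, for $x_i=0$, $\delta_i(t,x)=W_t(x+e_i)-W_t(x)$.

**Proposition 1.** *Let $X$ start from $x+e_i$ and be controlled optimally for the horizon $t$. Let $\sigma$ be the first time at which a clock of $i$ rings, $i$ is replaced preventively, or the horizon ends. Then*
$$\mu_1\,\mathbb E\int_0^\sigma\big(1-qk_i(s)\big)\,ds\le\delta_i(t,x)\le q .$$

*Proof.* We couple the processes started from $x$ and $x+e_i$ through their clocks.

For the upper bound, control the first process optimally, and let the second copy its replacements and ignore any additional opportunity. The two merge when a clock of $i$ first rings. The second has one extra failure only if this is the failure clock, which has probability $q$.

For the lower bound, let $Y$ start from $x$, copy the replacements of $X$ at their common failures up to time $\sigma$, and act optimally afterwards. Before $\sigma$ we have $X=Y+e_i$. If $\sigma<t$, the processes merge at $\sigma$, except on the event $E$ that the failure clock of $i$ rings at that moment. On $E$, the process $X$ has one extra failure, and $X(\sigma)$ is obtained from $Y(\sigma)$ by at most $k_i(\sigma-)$ replacements. By the upper bound, each of these lowers $W_{t-\sigma}$ by at most $q$. Therefore
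$$\delta_i(t,x)\ge\mathbb E\big[\mathbf 1_E\,(1-qk_i(\sigma-))\big].$$
This is the stated integral, because the failure clock has rate $\mu_1$. ∎

*Proof of Theorem 2.* For (i) and (ii), by Theorem 1 it suffices to show that $a_{\rm cl}$ attains $W_h(\mathbf 0)$ and that $W_h(x)\ge W_h(\mathbf 0)$ for all $x$.

*Case (i).* This is a classical renewal comparison, cf. Barlow and Proschan (1975). Let $T$ be the minimum of the lifetimes of $N$ new components. From any state, the time to the next failure is stochastically at most $T$. So, for any policy and initial state, the number of failures in the window stochastically dominates that of a renewal process with inter-renewal time $T$. Under $a_{\rm cl}$, started from $\mathbf 0$, the failures form exactly this renewal process.

*Case (ii).* Suppose that $x_i=x_j=0$ for some $j\sim i$. In the setting of Proposition 1, the process $X_j(s)\mathbf 1_{\{s<\sigma\}}$ starts at zero. Before $\sigma$ it jumps up at rate $\mu_2(1-X_j)$. It jumps down at rate at least $(\mu_1+\mu)X_j$, through a failure of $j$ or a ring of a clock of $i$. There are no more downward than upward jumps, so
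$$(\mu_1+\mu)\,\mathbb E\int_0^\sigma X_j\,ds\le\mu_2\,\mathbb E\int_0^\sigma(1-X_j)\,ds,\qquad\text{i.e.}\qquad \mathbb E\int_0^\sigma X_j\,ds\le\frac{\mu_2}{2\mu}\mathbb E\sigma .$$
Since $k_i\le\Delta-1+X_j$, Proposition 1 and the degree condition yield
$$\delta_i(t,x)\ge\mu_1\left(1-q\Big(\Delta-1+\frac{\mu_2}{2\mu}\Big)\right)\mathbb E\sigma\ge0 .$$
Thus, replacing a neighbour of a perfect component never increases $W_t$. A component that has just failed is perfect, so replacing all its neighbours attains the minimum in (1).

As $G$ is connected, repeated application also gives $W_t(x)\ge W_t(\mathbf 0)$ for all $x\ne\mathbf 1=(1,\dots,1)$. For the remaining state, (1) now gives
$$\partial_tW_t(\mathbf 1)\ge N\mu_1\big(1+W_t(\mathbf 0)-W_t(\mathbf 1)\big),\qquad\partial_tW_t(\mathbf 0)\le N\mu_2q\le N\mu_1 .$$
Hence $e^{N\mu_1t}(W_t(\mathbf 1)-W_t(\mathbf 0))$ is non-decreasing, and therefore non-negative.

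*Case (iii).* Let $c$ be the centre and $i$ a leaf, and let $x_i=x_c=0$. The integrand in Proposition 1 is always at least $1-q$. It equals 1 until a clock of $i$ or the defect clock of $c$ rings, which happens at rate $\mu+\mu_2$. With probability $\mu_2/(\mu+\mu_2)$ the clock of $c$ rings first. In that case, apart from the horizon, $\sigma$ cannot occur before the next ring of a clock of $i$ or of the failure clock of $c$. Consequently, $\delta_i(t,x)\ge\theta(t)\ge0$ for a function $\theta$ that does not depend on $x$ and increases to
$$\theta(\infty)=\frac{\mu_1}{\mu+\mu_2}\left(1+\frac{\mu_2(1-q)}{\mu+\mu_1}\right)=\frac{2\rho^2+3\rho+2}{(2\rho^2+3\rho+1)(\rho+2)}>\frac1{\rho+2},$$
where $\rho=\mu_2/\mu_1$. In particular, $(\Delta-1)\theta(\infty)>1$.

Now let $x$ be a state in which only the centre and one leaf are perfect. Couple the processes started from $x$ and $x+e_c$ until the first time $\sigma'$ at which a leaf fails or a clock of $c$ rings. If a leaf fails, the second process replaces $c$ and the two merge. They also merge if the defect clock of $c$ rings. On the event $E'$ that the failure clock of $c$ rings, the second process has one extra failure and moves to $\mathbf 0$ by replacing all leaves. The first then has a perfect centre and at least $\Delta-1$ leaves in state 1. Hence
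$$\delta_c(t,x)\le\mathbb E\Big[\mathbf 1_{E'}\mathbf 1_{\{\sigma'<t\}}\big(1-(\Delta-1)\theta(t-\sigma')\big)\Big].$$
The joint law of $(E',\sigma')$ does not depend on $t$, so the right-hand side has a negative limit as $t\to\infty$. Choose $t_1$ such that it is negative for all $t\ge t_1$.

If $h>t_1$, then with positive probability a leaf fails from state $\mathbf 1$ before time $h-t_1$. The policy $a_{\rm cl}$ then replaces the centre, which does not attain the minimum in (1). So $f(a_{\rm cl})>W_h(\mathbf 0)/N$, and the latter value is the excess of another standard policy. ∎

## 4 Bounds on the long-run average cost

We now study networks of large degree. In all asymptotic statements the rates, costs and $\tau$ are fixed. Implied constants depend only on $\mu_1,\mu_2,h$, and not on the network or its size.

The Poisson model provides a benchmark. With opportunities at a large rate $\lambda$, the expected number of failures of a component in the window is $f\sim\mu_1\mu_2h/\lambda$. If $d$ neighbours supply the opportunities, consistency requires $\lambda h=df$. The model therefore predicts an excess asymptotic to
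$$\varphi_d=h\sqrt{\mu_1\mu_2/d}.$$

### 4.1 The control-limit policy on regular networks

The next theorem shows that this prediction has the right order in the best case but is far off in the worst case.

**Theorem 3.** *Consider the policy $a_{\rm cl}$ on $d$-regular networks.*

*(i) For every $d$, the excess is smallest on $K_{d+1}$. There it equals $(\sqrt{2/\pi}+o(1))\,\varphi_d$ as $d\to\infty$.*

*(ii) As $d\to\infty$, every $d$-regular network satisfies*
$$f(a_{\rm cl})\le\left(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\right)\frac{f_0}{\ln d}.$$

*(iii) On $K_{d,d}$, for $d\ge\max\{3,\mu_2/\mu_1\}$,*
$$f(a_{\rm cl})\ge\frac{1-1/\ln d}{3+\ln\big((\mu_1/\mu_2)\,d\ln d\big)}\,f_0 .$$

*In particular, the supremum of $f(a_{\rm cl})/f_0$ over all $d$-regular networks is $(1+o(1))/\ln d$.*

Informally, frequent failures on one side of $K_{d,d}$ keep the other side almost new. That side then rarely fails, and so offers few opportunities in return.

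For parts (i) and (ii) we describe the network through ages. Replacing a perfect component does not change the state, so we may suppose that a failure renews the failed component and all its neighbours. Let $u_i(s)$ be the time since the last renewal of $i$, with $u_i(0)=0$. The ages form a Markov process in which $i$ fails at the hazard rate $r(u_i)=\mu_1y(u_i)$. Here $y(u)$ is the probability of state 1 at age $u$, given survival. The forward equations give $y(0)=0$ and
$$y'=v(y),\qquad v(y)=(1-y)(\mu_2-\mu_1y)=\mu_2-\mu y+\mu_1y^2.\tag{3}$$
Thus $y$ increases and stays below $\min\{1,\mu_2/\mu_1\}$. In particular, $0\le v(y)\le\mu_2$ and $r(u)\le\mu_1\mu_2u$.

Write $y_i=y(u_i)$ and $K_i=\sum_{j\sim i}y_j$. Then $y_i$ grows at speed $v(y_i)$ and is reset to zero at rate $\mu_1(y_i+K_i)$. For quantities $Z_i(s)$ indexed by the components, let $\langle Z\rangle=N^{-1}\sum_i\mathbb EZ_i(s)$. With this notation,
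$$f(a_{\rm cl})=\mu_1\int_0^h\langle y\rangle\,ds.$$

For $d\ge3$, put
$$\omega=\ln d,\qquad\eta=\frac{\omega}{\sqrt d},\qquad\ell(y)=\tfrac12\ln\Big(1+\frac{y^2}{\eta^2}\Big),\qquad\psi(y)=y\ell'(y)=\frac{y^2}{\eta^2+y^2},$$
and write $\ell_i=\ell(y_i)$ and $\psi_i=\psi(y_i)$. We will use the elementary bounds
$$0\le\ell\le y/\eta,\qquad0\le\ell'\le y/\eta^2,\qquad0\le\psi\le\min\{1,y/\eta\}.\tag{4}$$
The following estimates express that an old component rarely has old neighbours.

**Proposition 2.** *On every $d$-regular network with $d\ge3$, under $a_{\rm cl}$,*
$$\int_0^h\langle yK\rangle\,ds\le\frac{\mu_2h}{\mu_1},\qquad\frac1d\int_0^h\langle\ell K^2\rangle\,ds=O(1/\omega).$$

*Proof.* By (3),
$$\frac{d}{ds}\langle y\rangle=\mu_2-\mu\langle y\rangle-\mu_1\langle yK\rangle .$$
Since $\langle y\rangle$ starts at zero and is non-negative, integration gives the first bound.

Let $\chi(K)=K^2/(K+\sqrt d)$, so that $\chi\le K$ and $0\le\chi'\le2K/\sqrt d$. Between failures, $K_i$ grows at speed at most $\mu_2d$. By (4), the product $\ell_i\chi(K_i)$ then grows at speed at most
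$$\mu_2\ell'(y_i)\chi(K_i)+\mu_2d\,\ell_i\chi'(K_i)\le\mu_2d\left(\frac1{\omega^2}+\frac2\omega\right)y_iK_i .$$
No failure increases this product, and failures of neighbours of $i$ reset it to zero at rate $\mu_1K_i$. It starts at zero and is non-negative, so
$$\mu_1\int_0^h\langle\ell\chi(K)K\rangle\,ds\le\mu_2d\left(\frac1{\omega^2}+\frac2\omega\right)\int_0^h\langle yK\rangle\,ds=O(d/\omega).$$
The second bound follows because
$$\ell K^2=\ell\chi(K)K+\sqrt d\,\ell\chi(K)\le\ell\chi(K)K+\frac d\omega\,yK.\qquad∎$$

*Proof of Theorem 3.* *Part (i).* Let $M(t,u)$ be the expected number of renewals during $t$ time units of a renewal process with hazard rate $(d+1)r$ and initial age $u$. The excess on $K_{d+1}$ is $M(h,0)/(d+1)$. The function $M$ is continuously differentiable and satisfies
$$\partial_tM=\partial_uM+(d+1)r(u)\big(1+M(t,0)-M(t,u)\big).$$
It is non-decreasing in $u$, because $r$ is increasing and a larger age therefore makes the first renewal stochastically earlier.

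On an arbitrary $d$-regular network, put $r_i=r(u_i)$ and $M_i=M(h-s,u_i)-M(h-s,0)$. The drift of $\sum_iM(h-s,u_i(s))$ is
$$\sum_i\Big(-(d+1)r_i(1-M_i)-M_i\Big(r_i+\sum_{j\sim i}r_j\Big)\Big)=-(d+1)\sum_ir_i+\sum_{\{i,j\}:\,i\sim j}(M_i-M_j)(r_i-r_j).$$
The last sum is non-negative, since $M_i$ and $r_i$ are both non-decreasing functions of $u_i$. Integrating over $[0,h]$ gives $-NM(h,0)\ge-(d+1)Nf(a_{\rm cl})$, which is the claimed comparison.

Let $T$ be the inter-renewal time. Its hazard rate is increasing, so the mean overshoot over $h$ lies between $0$ and $\mathbb ET$. By Wald's identity, $h/\mathbb ET-1\le M(h,0)\le h/\mathbb ET$. As $r(u)\sim\mu_1\mu_2u$ for $u\downarrow0$, Laplace's method gives
$$\mathbb ET=\int_0^\infty e^{-(d+1)\int_0^ur}\,du\sim\sqrt{\frac{\pi}{2\mu_1\mu_2d}},$$
and (i) follows.

*Part (ii).* Put $L_i=d^{-1}\sum_{j\sim i}\ell_j$. We compare the entropy-like quantity $A(s)=\langle y\ell\rangle$ with
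$$B(s)=\langle yL\rangle=\langle\ell K\rangle/d .$$
By (3),
$$A'=\langle(\ell+\psi)v\rangle-\mu_1\langle y\ell(y+K)\rangle\le\mu_2\langle\ell\rangle-\mu A+\mu_2\langle\psi\rangle-\mu_1\langle y\ell K\rangle .\tag{5}$$
Since $\ell$ is increasing, interchanging the order of summation and applying Chebyshev's sum inequality in each neighbourhood gives
$$\sum_jy_j\ell_jK_j=\sum_iy_i\sum_{j\sim i}y_j\ell_j\ge\sum_iy_iK_iL_i .\tag{6}$$

For $i\sim j$, the product $y_i\ell_j$ grows at speed at least $(\mu_2-\mu y_i)\ell_j$. It jumps only when a neighbour of $i$ or of $j$ fails, which includes $i$ and $j$ themselves. It is thus reset at rate at most $\mu_1(K_i+K_j)$. Averaging over the $Nd$ ordered pairs of neighbours yields
$$B'\ge\mu_2\langle\ell\rangle-\mu B-\mu_1\langle yKL\rangle-\frac{\mu_1}d\langle\ell K^2\rangle .\tag{7}$$
When we combine (5)–(7), the terms in $\langle\ell\rangle$ and $\langle yKL\rangle$ cancel:
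$$(A-B)'+\mu(A-B)\le\mu_2\langle\psi\rangle+\frac{\mu_1}d\langle\ell K^2\rangle .\tag{8}$$

By (4), $\psi_i+\psi_j\le1+\psi_i\psi_j\le1+y_iy_j/\eta^2$. Averaging over pairs of neighbours gives
$$\langle\psi\rangle\le\frac12+\frac{\langle yK\rangle}{2\omega^2}.$$
By Proposition 2, the right-hand side of (8) is therefore at most $\mu_2/2$ plus a non-negative function whose integral over $[0,h]$ is $O(1/\omega)$. As $A(0)=B(0)=0$, we obtain $A(s)-B(s)\le p(s)/2+O(1/\omega)$, uniformly on $[0,h]$. Moreover, $B\le\langle yK\rangle/(\omega\sqrt d)$ by (4). Hence
$$\int_0^hA\,ds\le\frac12\int_0^hp\,ds+O(1/\omega).$$

If $y\ge\omega^{-2}$, then $\ell(y)\ge\ln(y/\eta)\ge\frac12(\omega-6\ln\omega)$, which is positive for large $d$. Thus $y\le\omega^{-2}+2y\ell(y)/(\omega-6\ln\omega)$ for all $y\ge0$, and
$$f(a_{\rm cl})\le\frac{\mu_1h}{\omega^2}+\frac{f_0+O(1/\omega)}{\omega-6\ln\omega}.$$
This proves (ii).

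*Part (iii).* Let $k$ and $l$ be the numbers of components in state 1 on the two sides. They increase by one at rates $\mu_2(d-k)$ and $\mu_2(d-l)$. The pair jumps to $(k-1,0)$ at rate $\mu_1k$, and to $(0,l-1)$ at rate $\mu_1l$. Writing $\mathcal L$ for the generator and $S=k+l$, we have
$$\mathcal LS=2\mu_2d-\mu S-2\mu_1kl.\tag{9}$$

Put
$$z_0=\sqrt{\frac{\mu_2d}{\mu_1\ln d}}\le d,\qquad F(z)=|z|\ln^+\frac{|z|}{z_0},\qquad\Lambda=1+\ln\frac d{z_0}.$$
The function $F$ is even and convex, vanishes at zero, and is $\Lambda$-Lipschitz on $[-d,d]$. We claim that, for all real $k,l\ge0$,
$$J:=kF(k)+lF(l)-(k+l)F(k-l)\ge kl-z_0^2.\tag{10}$$
By scaling and symmetry, we may take $z_0=1$ and $k\ge l$. Note that $2z^2\ln^+z\ge z^2-1$ for $z\ge0$. If $k-l\le1$, then $J\ge(k^2+l^2)/2-1\ge kl-1$. Otherwise,
$$J=(k^2-l^2)\ln\frac k{k-l}+l^2(\ln k+\ln^+l)\ge(k^2-l^2)\frac lk+l^2-1\ge kl-1 .$$
This proves (10).

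Let $\zeta\in[-\Lambda,\Lambda]$ be a subgradient of $F$ at $k-l$. By convexity, the two upward transitions contribute at least
$$\mu_2(d-k)\zeta-\mu_2(d-l)\zeta\ge-\mu_2\Lambda S$$
to $\mathcal LF(k-l)$. The failures contribute
$$\mu_1\big(kF(k-1)+lF(l-1)-SF(k-l)\big)\ge\mu_1J-\mu_1\Lambda S .$$
Together with (9) and (10), this gives
$$\mathcal L\big(F(k-l)+\tfrac12S\big)\ge\mu_2d\Big(1-\frac1{\ln d}\Big)-\mu\big(\Lambda+\tfrac12\big)S .$$
The function $F(k-l)+S/2$ starts at zero and is at most $(\Lambda+\frac12)S$. With $I(s)=\int_0^s\mathbb ES(t)\,dt/(2d)$, Dynkin's formula therefore yields
$$I'(s)+\mu I(s)\ge\gamma\mu_2s,\qquad\gamma=\frac{1-1/\ln d}{2\Lambda+1}.$$
The function $P(s)=\int_0^sp(t)\,dt$ satisfies $P'+\mu P=\mu_2s$, so $e^{\mu s}(I-\gamma P)$ is non-decreasing. Hence $f(a_{\rm cl})=\mu_1I(h)\ge\gamma f_0$, which is (iii). ∎

### 4.2 The optimal cost

The logarithmic behaviour is due to the policy and can be avoided. A *staggered policy* is a standard policy that assigns a starting time $T_i\in[0,\infty]$ to each component. At a USO at time $s$, component $i$ is replaced if it is in state 1 and $T_i<s\le h$. Before $T_i$ it runs to failure, and so provides opportunities for its neighbours.

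**Theorem 4.** *(i) On every network with minimum degree at least $d\ge1$, some staggered policy has excess at most $2\varphi_d$.*

*(ii) For all sufficiently large $d$, every policy on every network with maximum degree at most $d$ has excess at least $\frac34\varphi_d$.*

*Proof.* *Part (i).* Let $\beta=\sqrt{\mu_2/(\mu_1d)}$, and draw the $T_i$ independently with
$$\mathbb P(T_i>s)=\min\{1,\beta/p(s)\}.$$
It suffices to bound the excess averaged over this choice. Let $t_0$ solve $p(t_0)=\beta$, with $t_0=\infty$ if there is no solution. Then $T_i\ge t_0$.

The expected number of failures of $i$ in the window before $T_i$ is
$$\mu_1\int_0^h\mathbb P(T_i>s)\,p(s)\,ds\le\mu_1\beta h=\varphi_d.$$
If $t_0\ge h$ we are done, so suppose that $t_0<h$. In particular, $\beta<1$.

For $t_0\le t<s\le h$, consider the event that $j$ fails at some time in $(t,s)$ preceding $T_j$. It depends only on $T_j$ and the clocks of $j$. Conditioning on the last ring of the failure clock of $j$ before $s$ shows that its probability is at least
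$$\int_t^s\mathbb P(T_j>u)\,p(u)\,\mu_1e^{-\mu_1(s-u)}\,du=\beta\big(1-e^{-\mu_1(s-t)}\big).\tag{11}$$

Call $t<h$ an *onset* for $i$ if either $t=T_i$ and $i$ is then in state 1, or $t>T_i$ and the defect clock of $i$ rings at $t$. Since $p(t)\le\mu_2t$, the expected number of onsets is at most $\mu_2h$. Each failure of $i$ in $(T_i,h]$ occurs at the first ring of its failure clock after some onset, with no failure of a neighbour in between.

The onsets depend only on $T_i$ and the past of the clocks of $i$. By (11) and independence, a given onset therefore leads to such a failure with probability at most
$$\int_0^\infty\mu_1e^{-\mu_1u}\big(1-\beta(1-e^{-\mu_1u})\big)^d\,du=\int_0^1(1-\beta z)^d\,dz\le\frac1{\beta d}.$$
So the failures after $T_i$ contribute at most $\mu_2h/(\beta d)=\varphi_d$.

*Part (ii).* By Theorem 1, it suffices to bound the expected number of failures in the window, for an arbitrary initial state and control. Let $m(s)=\mathbb E|X(s)|/N$.

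Component $i$ is in state 1 at time $t+u$ if its defect clock rings at $t$ and if, during $(t,t+u]$, neither of its clocks rings and none of its neighbours fails. These events are disjoint for different $t$ and fixed $t+u$. Compare each neighbour with a copy that is not replaced preventively after $t$. The copy survives for $u$ time units with probability $e^{-\mu_1u}$ from state 1. From state 2 it survives with probability at least $e^{-\mu_1\mu_2u^2/2}$, because $r(u)\le\mu_1\mu_2u$. The average of $\mathbb Ek_i(t)$ over $i$ is at most $d\,m(t)$, so Jensen's inequality gives
$$m(s)\ge\mu_2\int_0^s\exp\Big(-\mu u-\tfrac12d\mu_1\mu_2u^2-d\mu_1u\,m(s-u)\Big)\,du .$$

Let $U=d^{-1/4}$, which is less than $h$ for large $d$, and define $\xi$ by $\mu_1\int_0^hm\,ds=\xi\varphi_d$. We integrate over $s\in[0,h]$, keep only $u\le U$ and $t=s-u\le h-U$, and apply Jensen's inequality in $t$. With $z=u\sqrt{\mu_1\mu_2d}$, the result is
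$$\xi\ge\Big(1-\frac Uh\Big)e^{-\mu U}\int_0^{U\sqrt{\mu_1\mu_2d}}\exp\Big(-\frac{z^2}2-\frac{\xi z}{1-U/h}\Big)\,dz .$$
The right-hand side decreases in $\xi$. At $\xi=3/4$ it converges, as $d\to\infty$, to
$$\int_0^\infty e^{-z^2/2-3z/4}\,dz=0.7525\ldots>\tfrac34 .$$
Hence $\xi\le3/4$ is impossible for large $d$. ∎

### 4.3 Special cases

Let $f_{\rm opt}$ be the infimum of the excess over all policies. For *regular networks*, Theorems 3 and 4 give
$$\sup_{G\ d\text{-regular}}\frac{f(a_{\rm cl})}{f_{\rm opt}}=\Theta\left(\frac{\sqrt d}{\ln d}\right).$$

For *bipartite networks* with sides $V_1$ and $V_2$, let $m_n(s)$ be the expected number of components of $V_n$ in state 1 under $a_{\rm cl}$. Let $b(s)$ be the expected number of edges with both ends in state 1. In the window,
$$m_n'=\mu_2|V_n|-\mu m_n-\mu_1b,\qquad n=1,2.$$
Subtracting gives $m_1-m_2=(|V_1|-|V_2|)\,p$, and therefore
$$f(a_{\rm cl})\ge\frac{\big||V_1|-|V_2|\big|}{N}\,f_0 .\tag{12}$$
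On $K_{d,2d}$, the control-limit policy thus misses at least a third of the potential saving for every $d$, whereas $f_{\rm opt}\le2\varphi_d\to0$. So regularity in Theorem 3(ii) cannot be replaced by a large minimum degree.

For *general networks* of maximum degree at most $d$, the worst-case ratio $f(a_{\rm cl})/f_{\rm opt}$ is $\Theta(\sqrt d)$. The lower bound comes from the last example. The upper bound follows from $f(a_{\rm cl})\le f_0$ and Theorem 4(ii).

## 5 Numerical results

We evaluate the bounds for one of the parameter sets of Kálosi et al. (2016): $c_c=15000$, $c_p^{\rm uso}=10000$, $c_p^{\rm so}=4000$, $\mu_1=1$, $\mu_2=0.4$ and $\tau=4$. Then $t^*\approx1.6005$, $f_0\approx0.4886$, and (2) reads
$$g(a)\approx3685.75+250f(a).$$
For $f=f_0$ this gives $3807.90$, the value reported there for the use of SOs only. Table 1 compares the Poisson prediction with Theorem 4(i), Theorem 3(iii) and (12).

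| $d$ | Prediction $\varphi_d/f_0$ | Staggered policy, minimum degree $d$ | $a_{\rm cl}$ on $K_{d,d}$ | $a_{\rm cl}$ on $K_{d,2d}$ |
|---|---|---|---|---|
| $10^3$ | 0.098 | $\le0.197$ | $\ge0.067$ | $\ge0.333$ |
| $10^4$ | 0.031 | $\le0.063$ | $\ge0.058$ | $\ge0.333$ |
| $10^5$ | 0.010 | $\le0.020$ | $\ge0.051$ | $\ge0.333$ |
| $10^6$ | 0.003 | $\le0.007$ | $\ge0.045$ | $\ge0.333$ |

*Table 1: The fraction $f/f_0$ of the potential saving that is missed.*

These bounds separate the two policies only at large degrees, and they concern the excess, which here is a small part of the total cost. Exact optimality can be lost on much smaller networks. For these rates and costs, Theorem 2 shows that $a_{\rm cl}$ is optimal on paths and cycles, but not on a star with four leaves when $\tau$ is sufficiently large.

## 6 Conclusions and future work

We studied identical three-state components whose unscheduled opportunities are the failures of their neighbours. The single-component control limit is exactly optimal on complete networks and on networks of sufficiently small degree. On $d$-regular networks, the fraction of the potential saving that it misses ranges from order $1/\sqrt d$ to $(1+o(1))/\ln d$. The smallest achievable fraction on these networks is always of order $1/\sqrt d$.

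We do not know whether $K_{d,d}$ is the worst regular network for each fixed $d$, nor what the best constants in Theorem 4 are. It would also be of interest to treat non-identical components, imperfect maintenance and additional degradation states, which the reduction of Theorem 1 does not cover.
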